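\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\mR}{\mathcal R}
\newcommand{\step}[1]{\smallskip\noindent\underline{\it #1:}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Orbital derivatives and structural stability]{Globally prescribed orbital derivatives and a characterization of structural stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a $C^\infty$ vector field on a closed connected manifold, and let $r>0$ be either $1$ or not an integer. We show that $X$ is $C^1$-structurally stable if and only if every continuous function whose derivative along orbits is $C^r$ is itself $C^r$. For structurally stable fields the same regularity holds in $C^\infty$ and, for analytic data, in $C^\omega$. For these fields and classes we determine all orbital derivatives, and all orbital derivatives of complete Lyapunov functions that are negative off the chain recurrent set. This extends the smooth Liv\v{s}ic theory from Anosov flows to all structurally stable flows. We also give a necessary and sufficient condition for regularity in each integer class $C^k$. A volume preserving Anosov flow in dimension three satisfies it exactly when $k$ is odd.
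\end{abstract}

\maketitle

\section{Introduction}

Much of the long-term behaviour of a differential equation $\dot x=X(x)$ can be read from one scalar function. By Conley's theorem \cite{Co}, every flow on a compact space has a complete Lyapunov function. Such a function decreases strictly along the orbits outside the chain recurrent set and distinguishes the components of that set. On manifolds it can be chosen smooth \cite{BS,FP}.

Numerical methods look for such a function $\tau$ by imposing conditions on its orbital derivative $\dot\tau=d\tau(X)$, see for instance \cite{GAHW}. This raises the question for which $g$ the equation
\begin{equation}\label{eq}
\dot\tau=g
\end{equation}
can be solved, and how smooth the solution is. Giesl, Hafstein and Suhr \cite{GHS} proved that a negative $g$ can be prescribed freely on any compact set disjoint from the chain recurrent set. Their solution is as smooth as the data, and they showed that in general it is no smoother. Here we ask what remains of this on the whole phase space, with the recurrent points included.

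Global results on \eqref{eq} are classical for Anosov systems. Liv\v{s}ic \cite{Li} found the obstructions in the transitive case and proved H\"older and $C^1$ regularity. Smooth regularity is due to de la Llave, Marco and Moriy\'on \cite{LMM}, the non-integer classes are covered by Journ\'e's lemma \cite{Jo}, and the analytic case is due to de la Llave \cite{Ll}. These results, collected in \cite[Theorem 0.1]{Wi}, leave out the classes $C^k$ with $k\ge2$. Guedes Bonthonneau and Lefeuvre \cite{BL} gave a microlocal proof in H\"older--Zygmund spaces. Outside the Anosov case, Wilkinson \cite{Wi} treated accessible partially hyperbolic diffeomorphisms, where higher regularity comes with a bunching condition and a loss of derivatives. There are also results near a hyperbolic fixed point \cite{BLW} and on hyperbolic Cantor sets \cite{NT}.

Our main result, Theorem \ref{T1}, identifies the smooth flows on closed connected manifolds for which \eqref{eq} loses no regularity. Fix $r=1$ or a non-integer $r>0$. Then all continuous solutions with $g\in C^r$ are $C^r$ if and only if the flow is structurally stable. For these flows we obtain $C^\infty$ and analytic regularity as well, and we determine the functions $g$ for which there is a solution (Theorem \ref{T3}) or a complete Lyapunov function (Theorem \ref{T4}). The integer classes obey a stricter criterion, which we find in Theorem \ref{T2}.

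The stable manifolds of a structurally stable flow need not form a foliation, and even their dimension may vary. Journ\'e's lemma is therefore not available. We work instead with charts in which each coordinate direction is strongly contracted by the flow over some finite time, and we compare the approximation errors of $\tau$ at two scales. The absorption of the finer scale is similar in spirit to the source estimates of \cite{BL}. The link with structural stability is a condition on covectors. It is a dual version, for flows, of Ma\~n\'e's criterion for diffeomorphisms \cite{Ma}. Transversality has also been used to control covectors in the spectral theory of Morse--Smale flows \cite{DR}.

For numerical methods, the results say that in the classes of Theorem \ref{T1} the error of an approximate solution of \eqref{eq} is bounded, modulo constants, by its residual in the same norm precisely when the flow is structurally stable.

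Section \ref{def} contains the definitions and statements. We prove the regularity theorems in Section \ref{reg} and the existence theorems in Section \ref{ex}, and we conclude in Section \ref{concl}.

\section{Definitions \& Main Results}\label{def}

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n$, and $X$ is a $C^\infty$ vector field on $M$ with flow $\Phi$ and chain recurrent set $\mR_X$. For real $r\ge0$ let $C^r$ be the usual space of functions on $M$, a H\"older space if $r$ is not an integer. Its norm $\|\cdot\|_r$ is computed on finitely many closed coordinate balls whose interiors cover $M$. Whenever $r=\omega$, we assume that $M$ and $X$ are real analytic.

\begin{definition}
For continuous $\tau,g\colon M\to\R$ we write $\dot\tau=g$ if
\[
\tau(\Phi_t(p))-\tau(p)=\int_0^t g(\Phi_s(p))\,ds\quad\text{for all }p\in M,\ t\in\R.
\]
For $r\in(0,\infty]\cup\{\omega\}$ the field $X$ is {\bf $r$-regular} if every continuous $\tau$ with $\dot\tau\in C^r$ belongs to $C^r$. We call $r$ {\bf admissible} if $r\notin\{2,3,4,\dots\}$.
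\end{definition}

\begin{definition}
A continuous $\tau\colon M\to\R$ is a {\bf complete Lyapunov function} if it decreases strictly along the orbits outside $\mR_X$, the set $\tau(\mR_X)$ is nowhere dense, and the nonempty level sets of $\tau|_{\mR_X}$ are the chain transitive components.
\end{definition}

\begin{definition}
The field $X$ is {\bf structurally stable} if for every sufficiently $C^1$-close field $Y$ there is a homeomorphism of $M$ that maps the oriented orbits of $X$ to those of $Y$.
\end{definition}

Let $E^s(p)$ and $E^u(p)$ consist of the $v\in T_pM$ with $|D\Phi_t(p)v|\to0$ as $t\to+\infty$ and as $t\to-\infty$, respectively. A \emph{closed orbit} is an equilibrium or a periodic orbit. An orbit \emph{runs from $A$ to $B$} if its $\alpha$-limit set lies in $A$ and its $\omega$-limit set lies in $B$. We use three known results.

\begin{itemize}
\item[(S1)] (Robinson \cite{Ro}, Hayashi \cite{Ha}.) Structural stability is equivalent to Axiom A together with strong transversality. In this case $\mR_X$ is hyperbolic and $T_pM=E^s(p)+E^u(p)+\R X(p)$ for all $p\in M$.

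\item[(S2)] (Palmer, Pilyugin and Tikhomirov \cite{PPT}.) $X$ is structurally stable if it has the Lipschitz shadowing property. This means that there is $L$ such that the following holds for all small $d>0$. If $y\colon\R\to M$ satisfies $\dist(y(s+t),\Phi_t(y(s)))\le d$ for $s\in\R$ and $t\in[0,1]$, then there are $z\in M$ and a homeomorphism $\vartheta$ of $\R$, with $\vartheta(0)=0$ and difference quotients in $[1-Ld,1+Ld]$, such that $\dist(y(t),\Phi_{\vartheta(t)}(z))\le Ld$ for all $t$.

\item[(S3)] (See \cite{FH}.) If $\mR_X$ is hyperbolic, it has finitely many chain transitive components, the basic sets. Each contains a dense orbit and a closed orbit, and every orbit runs from a basic set to a basic set. The basins of the attracting basic sets have dense union. The stable manifold of a closed orbit is dense in the stable set of its basic set.
\end{itemize}

For a polynomial $P$ on $T_pM$ put $\|P\|:=\max_{|v|=1}|P(v)|$ and $P_t:=P\circ D\Phi_t(p)^{-1}$.

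\begin{definition}
A {\bf neutral polynomial of degree $k\in\N$} is a real homogeneous polynomial $P\neq0$ of degree $k$ on some $T_pM$ such that
\[
\partial_{X(p)}P\equiv0\quad\text{and}\quad\sup_{t\in\R}\|P_t\|<\infty .
\]
For $k=1$ we speak of a {\bf neutral covector}.
\end{definition}

\begin{remark}\label{R1}
If $\xi$ is a neutral covector at $p$, then $\xi^k$ is neutral of degree $k$. Moreover $\xi$ vanishes on $E^s(p)+E^u(p)+\R X(p)$, because $\xi(v)=\xi_t(D\Phi_t(p)v)$.
\end{remark}

Our main result is the following.

\begin{thm}\label{T1}
Let $X$ be a $C^\infty$ vector field on a closed connected manifold, and let $r\in(0,\infty)\setminus\{2,3,\dots\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $X$ is structurally stable.
\item[(ii)] $X$ is $r$-regular.
\item[(iii)] There is a constant $C$ such that
\begin{equation}\label{apriori}
\|\tau\|_r\le C(\|\dot\tau\|_r+\|\tau\|_0)\quad\text{for all }\tau\in C^\infty .
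\end{equation}
\item[(iv)] $X$ has no neutral covector.
\end{itemize}
If these conditions hold, then $X$ is also $\infty$-regular, and it is $\omega$-regular when $M$ and $X$ are analytic.
\end{thm}

The excluded exponents behave differently.

\begin{thm}\label{T2}
For every $k\in\N$ the following are equivalent: $X$ is $k$-regular; \eqref{apriori} holds with $r=k$; $X$ has no neutral polynomial of degree $k$. In particular, a volume preserving Anosov flow on a closed three-manifold is $k$-regular if and only if $k$ is odd.
\end{thm}

We turn to existence. Let $X$ be structurally stable. Choose distinct closed orbits $\gamma_1,\dots,\gamma_m$, at least one in each attracting and in each repelling basic set, and points $p_i\in\gamma_i$. Let $g$ be H\"older continuous with mean value zero on every $\gamma_i$. If the orbit of $p$ runs from $\gamma_i$ to $\gamma_j$, put
\[
I_g(p):=\lim\int_a^b g(\Phi_t(p))\,dt,
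\]
where $a\to-\infty$ and $b\to+\infty$ in such a way that $\Phi_a(p)\to p_i$ and $\Phi_b(p)\to p_j$. We will see that this limit exists.

\begin{thm}\label{T3}
Let $X$ be structurally stable, $r$ admissible and $g\in C^r$. Then $\dot\tau=g$ has a solution $\tau\in C^r$ if and only if $g$ has mean value zero on every $\gamma_i$ and there are numbers $c_1,\dots,c_m$ such that $I_g(p)=c_j-c_i$ whenever the orbit of $p$ runs from $\gamma_i$ to $\gamma_j$. The solution is unique up to a constant. For real $r$ it satisfies $\|\tau-\tau(p_1)\|_r\le C\|g\|_r$, with $C$ independent of $g$.
\end{thm}

In particular, no condition has to be imposed on the basic sets of saddle type, and none on the derivatives of $g$.

Suppose now that $\mR_X$ is hyperbolic, with basic sets $\Lambda_i$. Call a continuous function $g\le0$ with zero set $\mR_X$ {\bf balanced} if there are pairwise distinct numbers $c_i$ such that
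\[
\int_{-\infty}^\infty g(\Phi_t(p))\,dt=c_j-c_i\quad\text{whenever the orbit of $p$ runs from $\Lambda_i$ to $\Lambda_j$.}
\]

\begin{thm}\label{T4}
Assume that $\mR_X$ is hyperbolic.
\begin{itemize}
\item[(a)] Let $X$ be structurally stable, let $r$ be admissible, and let $g\in C^r$ satisfy $g\le0$ and $g^{-1}(0)=\mR_X$. There is a complete Lyapunov function $\tau\in C^r$ with $\dot\tau=g$ on all of $M$ if and only if $g$ is balanced. If $g\in C^1$, the critical set of $\tau$ is $\mR_X$.
\item[(b)] If $X$ is not structurally stable, then for every real $r>0$ some balanced $g\in C^r$ is not the orbital derivative of any $C^r$ function.
\end{itemize}
\end{thm}

\begin{remark}
The equivalence in Theorem \ref{T1} does not extend to $r=\infty$. A Diophantine linear flow on the two-torus is $\infty$-regular, by Fourier series, but it is not structurally stable.
\end{remark}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{reg}

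We deduce both theorems from three propositions. The first describes the geometry of a flow without neutral covectors. The second gives regularity, and the third gives the converse.

\begin{prop}\label{P1}
If $X$ has no neutral covector, then $X$ is structurally stable, and there are $C,\kappa,\delta>0$ with the following properties.
\begin{itemize}
\item[(a)] Every $v\in T_pM$ is a sum of three vectors of norm at most $C|v|$, lying in $E^s(p)$, $E^u(p)$ and $\R X(p)$.
\item[(b)] If $d:=\dist(p,q)\le\delta$, there are $z^-\in M$ and $z^+=\Phi_s(z^-)$ with $|s|\le Cd$ such that for all $t\ge0$
\[
\dist(\Phi_{-t}(z^-),\Phi_{-t}(p))+\dist(\Phi_t(z^+),\Phi_t(q))\le Cde^{-\kappa t}.
\]
\end{itemize}
\end{prop}

\begin{prop}\label{P2}
\begin{itemize}
\item[(a)] If $X$ has no neutral covector, it is $r$-regular for every non-integer real $r>0$ and, in the analytic case, for $r=\omega$.
\item[(b)] If $X$ has no neutral polynomial of degree $k$, it is $k$-regular.
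\end{itemize}
\end{prop}

\begin{prop}\label{P3}
Let $r>0$ be real. Put $k:=r$ if $r\in\N$, and $k:=1$ otherwise. If \eqref{apriori} holds, then $X$ has no neutral polynomial of degree $k$.
\end{prop}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Conditions (i) and (iv) are equivalent by (S1), Remark \ref{R1} and Proposition \ref{P1}. For real $r>0$, the continuous $\tau$ with $\dot\tau\in C^r$ form a Banach space with norm $\|\dot\tau\|_r+\|\tau\|_0$. If $X$ is $r$-regular, the closed graph theorem gives \eqref{apriori} for all $\tau$ in this space. Propositions \ref{P3} and \ref{P2} now close the cycle of implications in both theorems. Proposition \ref{P2}(a) also gives the statements for $r=\infty$ and $r=\omega$.

Finally, consider a volume preserving Anosov flow in dimension three. Let $\xi^s,\xi^u$ be linear coordinates along $E^s(p)$ and $E^u(p)$ in the splitting of $T_pM$. If $D\Phi_t$ multiplies lengths in $E^u(p)$ by $J_t$, then it multiplies lengths in $E^s(p)$ by a factor comparable to $1/J_t$. The homogeneous polynomials of degree $k$ with $\partial_{X(p)}P=0$ are $P=\sum_jc_j(\xi^s)^j(\xi^u)^{k-j}$, and $\|P_t\|$ is comparable to $\max_j|c_j|J_t^{2j-k}$. Since $J_t$ takes all positive values, this is bounded exactly when $c_j=0$ for all $j\ne k/2$.
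\end{proof}

\subsection{The geometry}

Proposition \ref{P1} follows from a shadowing lemma with weights. Lemmas of this kind are familiar for structurally stable systems \cite{Pi}, but we need to start from the condition on covectors.

Put $f:=\Phi_1$. Let $(y_j)_{j\in\Z}$ be points for which $\dist(f(y_{j-1}),y_j)$ is uniformly small. On a ball of uniform radius in $T_{y_{j-1}}M\times\R$ we have the Taylor expansion
\begin{equation}\label{taylor}
\exp_{y_j}^{-1}\Phi_{1+a}(\exp_{y_{j-1}}v)=b_j+A_jv+aY_j+\rho_j(v,a).
\end{equation}
Here $|b_j|=\dist(f(y_{j-1}),y_j)$. The remainders $\rho_j$ vanish at $0$ together with their first derivatives, and their second derivatives are uniformly bounded. Along a true orbit, $A_j=Df(y_{j-1})$ and $Y_j=X(y_j)$.

\begin{lemma}\label{L1}
If $X$ has no neutral covector, there are $L,\kappa,\delta>0$ such that the following holds whenever $0<w_j\le\delta$, $w_{j\pm1}\le e^\kappa w_j$ and $\dist(f(y_{j-1}),y_j)\le w_j$ for all $j\in\Z$.
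\begin{itemize}
\item[(a)] Given $\beta_j\in T_{y_j}M$ with $|\beta_j|\le w_j$, there are $v_j\in T_{y_j}M$ and $a_j\in\R$ with
$v_j-A_jv_{j-1}-a_jY_j=\beta_j$ and $|v_j|,|a_j|\le Lw_j$.
\item[(b)] There are $z_j\in M$ and $a_j\in\R$ with $z_j=\Phi_{1+a_j}(z_{j-1})$ and $\dist(z_j,y_j),|a_j|\le2Lw_j$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P1}]
Given $(a_j)$, define $s_0:=0$ and $s_j-s_{j-1}:=a_j$. In Lemma \ref{L1}(b) we then have $z_j=\Phi_{j+s_j}(z_0)$.

For $y$ as in (S2), apply Lemma \ref{L1}(b) with $y_j=y(j)$ and $w_j=d$. The point $z_0$ and the piecewise linear $\vartheta$ with $\vartheta(j)=j+s_j$ verify Lipschitz shadowing. Hence $X$ is structurally stable.

In the remaining two applications $w_j=w_0e^{-\kappa|j|}$. Then $s_j$ has limits $s_\pm$ as $j\to\pm\infty$, and $|s_j-s_\pm|\le Cw_j$ for $\pm j\ge0$.

For (b), assume $d>0$. Take $w_0=d$, $y_j=f^j(p)$ for $j<0$ and $y_j=f^j(q)$ for $j\ge0$. The points $z^\pm:=\Phi_{s_\pm}(z_0)$ have the required properties.

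For (a), assume $|v|=\delta$. Apply Lemma \ref{L1}(a) with $w_0=\delta$, $y_j=f^j(p)$, $\beta_0=v$ and $\beta_j=0$ otherwise. Since $Df$ preserves $X$,
\[
v_j=Df^j\big(v_0+s_jX(p)\big)\ \ (j\ge0),\qquad v_j=Df^j\big(v_0-v+s_jX(p)\big)\ \ (j<0).
\]
Thus $v_0+s_+X(p)\in E^s(p)$ and $v-v_0-s_-X(p)\in E^u(p)$. The third summand is $(s_--s_+)X(p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
For covectors $\xi_j\in T^*_{y_j}M$ put $e_j:=|\xi_j-\xi_{j+1}A_{j+1}|+|\xi_j(Y_j)|$. We claim that for some large $N$,
\begin{equation}\label{local}
|\xi_i|\le\tfrac12\max_{|j-i|\le N}|\xi_j|+N\max_{|j-i|\le N}e_j
\end{equation}
holds for all $i$ and all covectors, provided that all $|b_j|\le1/N$. Otherwise there is a counterexample for every large $N$, which we normalize by $i=0$ and $\max_{|j|\le N}|\xi_j|=1$. It has $|\xi_0|>1/2$ and $e_j<1/N$ for $|j|\le N$. A diagonal subsequence converges to an orbit of $f$ carrying covectors with $|\xi_j|\le1$, $\xi_j=\xi_{j+1}Df$, $\xi_j(X)=0$ and $\xi_0\ne0$. Then $\xi_0$ is neutral, a contradiction.

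Take $\delta\le1/N$ and define $\kappa$ by $e^{2\kappa N}=3/2$. Let $(\xi_j)$ be finitely supported and fix $l\in\Z$. Multiply \eqref{local} by $e^{-2\kappa|i-l|}$ and maximize over $i$. The first term on the right is at most $3/4$ of the left side, so $|\xi_l|\le6N\max_je^{-2\kappa|j-l|}e_j$. As $w_l\le e^{\kappa|j-l|}w_j$, we obtain
\[
\sum_l w_l|\xi_l|\le L\sum_jw_je_j,\qquad L:=6N\sum_{j\in\Z}e^{-\kappa|j|}.
\]
Consequently
\[
\big(\xi_j-\xi_{j+1}A_{j+1},\,-\xi_j(Y_j)\big)_j\longmapsto\sum_j\xi_j(\beta_j)
\]
is a well-defined functional of norm at most $L$ on a subspace of the $\ell^1$-space with weights $w_j$. A Hahn--Banach extension is represented by a sequence $(v_j,a_j)$ as in (a).

For (b), write $x=(v_j,a_j)_j$ and let $\mathcal Lx$ be the left side of the equation in (a). Use supremum norms with weights $1/w_j$. If $\delta$ is small, the map $\rho(x):=(\rho_j(v_{j-1},a_j))_j$ has Lipschitz constant at most $1/(2L)$ on the ball $\|x\|\le2L$. Put $x^0:=0$. By (a) we can successively solve
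\[
\mathcal Lx^1=b,\qquad\mathcal L(x^{i+1}-x^i)=\rho(x^i)-\rho(x^{i-1})\quad(i\ge1)
\]
with $\|x^{i+1}-x^i\|\le2^{-i}L$ for all $i\geq0$. The limit satisfies $\mathcal Lx=b+\rho(x)$. By \eqref{taylor}, the points $z_j:=\exp_{y_j}v_j$ prove (b).
\end{proof}

\subsection{Regularity}

We need two lemmas. The first applies Liv\v{s}ic's summation along asymptotic orbits. It is stated so that it also yields the existence theorems.

\begin{lemma}\label{L2}
Assume that $X$ has no neutral covector. Let $0<\alpha<1$, $g\in C^\alpha$ and $\sigma\in C^0$. Let $\Gamma\subset M$ be compact and invariant, and let $H$ be the union of the orbits that run from $\Gamma$ to $\Gamma$. Suppose that $H$ is dense and that for every $p\in H$ the limits
\[
\tau_\pm(p):=\lim_{T\to\pm\infty}\Big(\sigma(\Phi_T(p))-\int_0^Tg(\Phi_t(p))\,dt\Big)
\]
exist and agree. Then they extend to a function $\tau$ on $M$ with $\dot\tau=g$ and
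\begin{equation}\label{holder}
|\tau(p)-\tau(q)|\le C\|g\|_\alpha\dist(p,q)^\alpha,
\end{equation}
where $C$ depends only on $M$, $X$ and $\alpha$. In particular, every continuous solution of $\dot\tau=g$ satisfies \eqref{holder}.
\end{lemma}

\begin{proof}
On $H$, the function $\tau:=\tau_\pm$ satisfies $\tau(\Phi_s(p))-\tau(p)=\int_0^sg(\Phi_t(p))\,dt$. Let $p,q\in H$ have distance $d\le\delta$, and take $z^\pm$ from Proposition \ref{P1}(b). These points lie in $H$. Since $\sigma$ is uniformly continuous,
\[
|\tau_+(z^+)-\tau_+(q)|\le\int_0^\infty|g(\Phi_t(z^+))-g(\Phi_t(q))|\,dt\le C\|g\|_\alpha d^\alpha .
\]
The same bound holds for $|\tau_-(z^-)-\tau_-(p)|$, and $|\tau(z^+)-\tau(z^-)|\le C\|g\|_0d$. Hence $\tau$ extends continuously to $M$, with $\dot\tau=g$. It satisfies \eqref{holder} for nearby points, and then for all points because $M$ is compact and connected. For the last statement take $\Gamma=M$ and $\sigma=\tau$.
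\end{proof}

The second lemma provides the charts that replace the invariant foliations.

\begin{lemma}\label{L3}
Assume that $X$ has no neutral covector, and let $\eta>0$. There are finitely many local parametrizations $\psi_\nu\colon U_\nu\to M$, closed cubes $Q_\nu\subset\R^n$ centred at $0$ with $5Q_\nu\subset U_\nu$, and affine functions $\ell_{\nu1},\dots,\ell_{\nu n}$ on $\R^n$, such that:
\begin{itemize}
\item[(i)] the interiors of the sets $\psi_\nu(Q_\nu)$ cover $M$;
\item[(ii)] $F_{\nu i}(y):=\Phi_{\ell_{\nu i}(y)}(\psi_\nu(y))$ maps $U_\nu$ diffeomorphically onto an open set;
\item[(iii)] $|\partial_i(\psi_\mu^{-1}\circ F_{\nu i})|\le\eta$ wherever this is defined, for all $\mu,\nu,i$.
\end{itemize}
In the analytic case all these maps can be chosen analytic.
\end{lemma}

\begin{proof}
Fix $p\in M$. Decompose each vector of an orthonormal basis of $T_pM$ by Proposition \ref{P1}(a), and expand the determinant. One of the $3^n$ terms gives vectors $v_1,\dots,v_n$ of norm at most $C$ with $|\det(v_1,\dots,v_n)|\ge3^{-n}$, each lying in $E^s(p)$, $E^u(p)$ or $\R X(p)$. Choose a parametrization $\psi$ with $\psi(0)=p$ and $\partial_i\psi(0)=v_i$. Then $\|D\psi(0)^{-1}\|<C_0$, with $C_0$ independent of $p$.

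If $v_i\in E^s(p)\cup E^u(p)$, let $\ell_i$ be a constant with $|D\Phi_{\ell_i}(p)v_i|<\eta/C_0$. If $v_i=aX(p)$, let $\ell_i(y):=-(1-\varepsilon)ay_i$ with $0<\varepsilon|v_i|<\eta/C_0$. In this case the map $F_i(y):=\Phi_{\ell_i(y)}(\psi(y))$ has $\partial_iF_i(0)=\varepsilon v_i$ and $\partial_jF_i(0)=v_j$ for $j\ne i$. So in all cases, on a small neighbourhood of $0$, each $F_i$ is a diffeomorphism, $|\partial_iF_i|<\eta/C_0$ and $\|D\psi^{-1}\|<C_0$. Compactness of $M$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
\step{Prelude} By Remark \ref{R1} there is no neutral covector in case (b) either. There we put $r:=k$. Let $\tau$ be continuous with $g:=\dot\tau\in C^r$. For an atlas as in Lemma \ref{L3} put $u_\nu:=\tau\circ\psi_\nu$. Then $u_\nu=\tau\circ F_{\nu i}-G_{\nu i}$, where
\[
G_{\nu i}(y):=\ell_{\nu i}(y)\int_0^1g\big(\Phi_{s\ell_{\nu i}(y)}(\psi_\nu(y))\big)\,ds
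\]
is of class $C^r$. Given $\nu$, $i$ and $y\in4Q_\nu$, choose $\mu$ with $F_{\nu i}(y)\in\psi_\mu(Q_\mu)$, and put $c(s):=\psi_\mu^{-1}(F_{\nu i}(y+s\mathbf e_i))$. By compactness there is $s_*>0$, depending only on the atlas, such that for $|s|\le s_*$ the curve $c$ is defined and stays in $2Q_\mu$. We have
\begin{equation}\label{curve}
u_\nu(y+s\mathbf e_i)=u_\mu(c(s))-G_{\nu i}(y+s\mathbf e_i),\qquad|c'(s)|\le\eta .
\end{equation}

\step{1$^{st}$ step} We prove a recursive inequality for the approximation errors of $\tau$. In this step and the next, $r$ is real.

Fix an integer $m\ge r+1$ and $\varphi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Define commuting operators
\[
S_j^iu(y):=\int\varphi(s)\,u(y-2^{-j}s\mathbf e_i)\,ds,\qquad S_j:=S_j^1\cdots S_j^n .
\]
Take the atlas for $\eta=2^{-N}$, where $N\in\N$ will be chosen in the next step. In this step, constants $C$ and $C_1$ depend only on $n,m,\varphi$, and in particular not on $N$. Constants $C'$ may depend on everything except $j$.

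By the chain rule there is $K$, depending only on the atlas and on $m$, such that for smooth $w$ and $|s|\le s_*$
\begin{equation}\label{chain}
|(w\circ c)^{(m)}|\le\eta^m\sup_{2Q_\mu}|D^mw|+K\sum_{l=1}^{m-1}\sup_{2Q_\mu}|D^lw| .
\end{equation}
Choose $j_0\in\N$ so that $2^{-j_0}$ is smaller than $s_*$, than $\eta^m/K$, and than half the side of every $Q_\nu$. For $j\ge j_0$ put
\[
E_j:=\max_\nu\,\sup_{3Q_\nu}|u_\nu-S_ju_\nu| .
\]
The identity $S_{j+1}u-S_ju=S_{j+1}(u-S_ju)-S_j(u-S_{j+1}u)$ gives, on $2Q_\nu$ and for $0\le l\le m$,
\begin{equation}\label{bern}
\begin{aligned}
|D^l(S_{j+1}u_\nu-S_ju_\nu)|&\le C2^{lj}(E_j+E_{j+1}),\\
|D^lS_ju_\nu|&\le C\sum_{a=j_0}^j2^{la}E_a+C' .
\end{aligned}
\end{equation}
Use \eqref{chain} with $w:=S_{j+N}u_\mu$. For $l<m$ and $a\ge j_0$ we have $K2^{la}\le\eta^m2^{ma}$. Therefore
\[
|(w\circ c)^{(m)}|\le C2^{-mN}\sum_{a=j_0}^{j+N}2^{ma}E_a+C' .
\]
We now estimate $(u_\nu-S_j^iu_\nu)(y)$ for $y\in4Q_\nu$ from \eqref{curve}, writing $u_\mu=(u_\mu-w)+w$. The part $u_\mu-w$ contributes at most $CE_{j+N}$. By Taylor's formula and the vanishing moments, $w$ contributes at most $C2^{-mj}\sup|(w\circ c)^{(m)}|$. For the same reason $G_{\nu i}$ contributes $O(2^{-rj})$, and $o(2^{-rj})$ if $r\in\N$, uniformly in $y$. Since $I-S_j=\sum_iS_j^1\cdots S_j^{i-1}(I-S_j^i)$, we arrive at
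\begin{equation}\label{rec}
E_j\le C_1\sum_{a=j_0}^{j+N}2^{-m(j+N-a)}E_a+2^{-rj}\theta_j\qquad(j\ge j_0),
\end{equation}
where $(\theta_j)$ is bounded, and tends to zero if $r\in\N$.

\step{2$^{nd}$ step} We solve the recursion. Put $\alpha:=\min\{r,1/2\}$ and fix $N$ with $2^{\alpha N}\ge4C_1$. For $\varepsilon>0$ let
\[
\omega_j:=2^{-rj}+\varepsilon2^{-\alpha j},\qquad B:=\sup_{j\ge j_0}E_j/\omega_j .
\]
Lemma \ref{L2} gives $\tau\in C^\alpha$, so $B<\infty$. For $a\le j+N$ we have $\omega_a\le2^{r(j+N-a)}2^{-\alpha N}\omega_j$. As $m-r\ge1$, inequality \eqref{rec} yields $B\le B/2+\sup_j\theta_j$. Thus $B$ is bounded independently of $\varepsilon$, and
\[
E_j=O(2^{-rj}).
\]

Let $r\notin\N$. By \eqref{bern}, $|D^l(S_{j+1}u_\nu-S_ju_\nu)|=O(2^{(l-r)j})$ on $2Q_\nu$. So the telescoping series for $u_\nu$ converges in $C^{\lfloor r\rfloor}$. To compare $D^{\lfloor r\rfloor}u_\nu$ at two points $y,y'$, use the bound with $l=\lfloor r\rfloor+1$ for the terms with $2^{-j}\ge|y-y'|$, and with $l=\lfloor r\rfloor$ for the others. The sum is $O(|y-y'|^{r-\lfloor r\rfloor})$. Hence $\tau\in C^r$.

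Let $r=k\in\N$. Multiplying \eqref{rec} by $2^{kj}$ shows that the finite number $\limsup_j2^{kj}E_j$ is at most half of itself. With \eqref{bern} we get
\begin{equation}\label{little}
\|u_\nu-S_ju_\nu\|_{C^0(2Q_\nu)}=o(2^{-kj}),\qquad\|S_ju_\nu\|_{C^{k+1}(2Q_\nu)}=o(2^j).
\end{equation}

\step{3$^{rd}$ step} We complete the proof of (b). First we show that \eqref{apriori} holds for $r=k$. Otherwise there are smooth $w_i$ with $\|w_i\|_k=1$ and $\|\dot w_i\|_k+\|w_i\|_0\to0$. By interpolation, $\|w_i\|_{k-1}\to0$. Let $P^i(x)$ be the polynomial $v\mapsto\frac{d^k}{ds^k}w_i(\exp_xsv)|_{s=0}$ on $T_xM$. These polynomials are uniformly bounded, and in a chart they equal $D^kw_i(x)+o(1)$. Along a subsequence there are therefore points $x_i\to p$ with $P^i(x_i)\to P\neq0$.

From $D^{k-1}\dot w_i\to0$ we get $\partial_{X(p)}P=0$. For fixed $t$, the functions $w_i\circ\Phi_t-w_i=\int_0^t\dot w_i\circ\Phi_s\,ds$ tend to zero in $C^k$. The chain rule gives $P^i(\Phi_t(x_i))\to P_t$. So $\|P_t\|$ is bounded independently of $t$, and $P$ is neutral, a contradiction.

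It now suffices to find smooth $\tau_j$ with $\tau_j\to\tau$ in $C^0$ and $\dot\tau_j\to g$ in $C^k$, because \eqref{apriori} then makes $(\tau_j)$ a Cauchy sequence in $C^k$. Choose a smooth partition of unity with $\supp\chi_\nu\subset\psi_\nu(Q_\nu)$, and put
\[
\tau_{j\nu}:=(S_ju_\nu)\circ\psi_\nu^{-1},\qquad\tau_j:=\sum_\nu\chi_\nu\tau_{j\nu}.
\]
Then $\tau_j\to\tau$ uniformly, and
\[
\dot\tau_j=\sum_\nu\chi_\nu\dot\tau_{j\nu}+\sum_\nu\dot\chi_\nu(\tau_{j\nu}-\tau_j).
\]
By \eqref{little}, on $\psi_\nu(2Q_\nu)$ the difference $\tau_{j\nu}-\tau_j$ is $o(2^{-kj})$ in $C^0$ and $o(2^j)$ in $C^{k+1}$. By interpolation the second sum tends to zero in $C^k$.

For the first sum we use Friedrichs' commutator in the chart $\psi_\nu$, where $Xu_\nu=g$ as distributions. If $\varphi_j$ is the convolution kernel of $S_j$, then
\[
[X,S_j]v(y)=\int\varphi_j(z)\,\big(X(y)-X(y-z)\big)\cdot\nabla v(y-z)\,dz .
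\]
Differentiating under the integral bounds the $C^k(Q_\nu)$-norm of this function by $C'2^{-j}\|v\|_{C^{k+1}(2Q_\nu)}$. Moving all derivatives from $v$ to the kernel bounds it by $C'2^{kj}\|v\|_{C^0(2Q_\nu)}$, also for continuous $v$. Apply the first bound to $S_ju_\nu$ and the second to $u_\nu-S_ju_\nu$. By \eqref{little}, $XS_ju_\nu=S_jg+[X,S_j]u_\nu\to g$ in $C^k(Q_\nu)$. This proves (b).

\step{4$^{th}$ step} Let $r=\omega$. By the second step, $\tau\in C^\infty$. Take an analytic atlas with $\eta:=1/(4ne)$. By compactness, the following hold for all sufficiently small $\rho>0$.
\begin{itemize}
\item[(1)] For $y\in2Q_\nu$, the curve $c$ in \eqref{curve} extends holomorphically to $|s|\le\rho$, and $|c(s)-c(0)|\le2\eta\rho$ there.
\item[(2)] $|\partial_i^lG_{\nu i}|\le C'l!\rho^{-l}$ on $2Q_\nu$ for all $l\ge0$.
\item[(3)] For every $l\ge1$ there is $\zeta_{l\nu}\in C_c^\infty(2Q_\nu)$, equal to $1$ on $Q_\nu$, with $|\partial_i^a\zeta_{l\nu}|\le(l/\rho)^a$ for $0\le a\le l$.
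\end{itemize}
The functions in (3) are Ehrenpreis' cut-offs, see \cite[Theorem 1.4.2]{Ho}. Fix such a $\rho$. Constants $C'$ are now independent of $l$. Put
\[
b_l:=\frac{(2n\eta\rho)^l}{l!}\max_\nu\max_{|\beta|=l}\|\partial^\beta u_\nu\|_{L^2(Q_\nu)},\qquad B_l:=1+b_0+\dots+b_l .
\]
The value $(u_\mu\circ c)^{(l)}(0)$ is unchanged if we replace $u_\mu$ by its Taylor polynomial of degree $l$ at $c(0)$. So Cauchy's estimate and (1) give
\[
|(u_\mu\circ c)^{(l)}(0)|\le l!\rho^{-l}\sum_{|\beta|\le l}\frac{|\partial^\beta u_\mu(c(0))|}{\beta!}(2\eta\rho)^{|\beta|}.
\]
On the compact set $2Q_\nu\cap F_{\nu i}^{-1}(\psi_\mu(Q_\mu))$, the map $y\mapsto c(0)$ is injective and its Jacobian is bounded away from zero. Also $\sum_{|\beta|=a}a!/\beta!=n^a$. Taking $L^2$-norms, summing over $\mu$, and using \eqref{curve} and (2), we find
\[
\|\partial_i^lu_\nu\|_{L^2(2Q_\nu)}\le C'l!\rho^{-l}B_l .
\]
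By Leibniz' rule and (3),
\[
\|\partial_i^l(\zeta_{l\nu}u_\nu)\|_{L^2(\R^n)}\le C'l!\rho^{-l}B_l\sum_{a=0}^l\frac{l^a}{a!}\le C'l!(e/\rho)^lB_l .
\]
Plancherel's theorem gives $\|\partial^\beta w\|_{L^2}\le\sum_i\|\partial_i^lw\|_{L^2}$ for $|\beta|=l$ and $w\in C_c^\infty(\R^n)$. Hence
\[
B_l-B_{l-1}=b_l\le C'(2ne\eta)^lB_l=C'2^{-l}B_l .
\]
It follows that $(B_l)$ is bounded, so $\|\partial^\beta u_\nu\|_{L^2(Q_\nu)}\le C'|\beta|!\,(2n\eta\rho)^{-|\beta|}$ for all $\beta$. By Sobolev's embedding, $u_\nu$ is analytic in the interior of $Q_\nu$. Thus $\tau$ is analytic.
\end{proof}

\subsection{The converse}

We test \eqref{apriori} on functions that concentrate near an orbit segment or an equilibrium.

\begin{proof}[Proof of Proposition \ref{P3}]
\step{Prelude} For a function $V$ on a Euclidean space let $[V]_r:=\sup|D^rV|$ if $r\in\N$. Otherwise let $[V]_r$ be the H\"older seminorm of $D^{\lfloor r\rfloor}V$ with exponent $r-\lfloor r\rfloor$.

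Consider smooth functions $u_h$ on $M$ with $\|u_h\|_l=O(h^{r-l})$ as $h\downarrow0$, for every integer $l\ge0$. A \emph{profile} of $(u_h)$ is a $C^\infty_{\rm loc}$-limit of $v\mapsto h^{-r}u_h(x_h+hv)$, taken in a chart along a sequence with $h\to0$ and $x_h\to x$. It is a function on $T_xM$ that does not depend on the chart. We have
\begin{equation}\label{profile}
\limsup_{h\to0}\|u_h\|_r\asymp\sup\{[V]_r:\ V\text{ is a profile of }(u_h)\},
\end{equation}
with constants depending only on $M$ and $r$. Indeed, the derivatives of order less than $r$ tend to zero, and $[\,\cdot\,]_r$ is invariant under the rescaling. For $r\notin\N$, pairs of points at distance at least $Rh$ contribute $O(R^{\lfloor r\rfloor-r})$ to the seminorm. So only balls of radius $O(h)$ matter, and on these the Arzel\`a--Ascoli theorem applies.

For a homogeneous polynomial $P$ of degree $k$ put $W_P:=P$ if $r\in\N$, and $W_P:=\sin P$ otherwise. Then $[W_P]_r\asymp\|P\|^{r/k}$. Take $\chi\in C_c^\infty(\R,[0,1])$ equal to $1$ near $0$, and for $R\ge1$ put $\chi_R(v):=\chi(R^{-1}\log(1+|v|^2))$. Then $|D^l\chi_R(v)|\le C_lR^{-1}(1+|v|)^{-l}$ for $l\ge1$. By Leibniz' rule, as $R\to\infty$,
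\begin{equation}\label{cut}
[\chi_RW_P]_r\to[W_P]_r,\qquad[(Av\cdot\nabla\chi_R)W_P]_r\to0
\end{equation}
for every linear map $A$. The convergence is uniform when the Euclidean norm used in $[\,\cdot\,]_r$ varies in a compact family.

\step{1$^{st}$ step} Let $T>0$, and suppose that $\Phi_t(p)\ne p$ for $0<t\le2T$. We show that every homogeneous polynomial $P$ of degree $k$ on $T_pM$ with $\partial_{X(p)}P=0$ satisfies
\begin{equation}\label{growth}
\|P\|^{r/k}\le\frac{C_2}{T}\max_{|t|\le T}\|P_t\|^{r/k},
\end{equation}
where $C_2$ does not depend on $p$, $P$ or $T$.

Put $Z:=T_pM/\R X(p)$. The orbit segment is embedded, so it has flow box coordinates $(\mathsf t,\pi)\in(-T,T)\times Z$ centred at $p$, with $X\mathsf t=1$ and $X\pi=0$. We choose them so that $D\pi(p)$ is the quotient map. Then $\pi_t:=D\pi(\Phi_t(p))=\pi_0\circ D\Phi_t(p)^{-1}$. Fix $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$. For $W\in C_c^\infty(Z)$ and small $h$, the function $u_h:=h^r\theta(\mathsf t/T)W(\pi/h)$ extends smoothly by zero, and
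\[
\dot u_h=T^{-1}h^r\theta'(\mathsf t/T)W(\pi/h).
\]
One profile of $(u_h)$ is $W\circ\pi_0$. Every nonzero profile of $(\dot u_h)$ is a translate of some $T^{-1}\theta'(t/T)\,W\circ\pi_t$. So \eqref{apriori} and \eqref{profile} give
\[
[W\circ\pi_0]_r\le CT^{-1}\sup_{|t|<T}[W\circ\pi_t]_r .
\]
Here $[W\circ\pi_t]_r$ is the seminorm of $W$ for the quotient norm that $\pi_t$ induces on $Z$. Regard $P$ as a polynomial on $Z$, take $W=\chi_RW_P$, and let $R\to\infty$. By \eqref{cut} we obtain \eqref{growth}.

\step{2$^{nd}$ step} We extend \eqref{growth} to all $p$ with $X(p)\ne0$. We may assume $n\ge2$, since otherwise $P=0$. By continuity it suffices to show that, for fixed $T$, the points of the first step are dense in $\{X\ne0\}$.

If they are not, some nonempty open set $O\subset\{X\neq0\}$ consists of periodic points whose minimal periods have a supremum $T_0\le2T$. Choose $q\in O$ with minimal period greater than $2T_0/3$. As $q'\to q$, the minimal period of $q'$ can accumulate only at a period of $q$ in $(0,T_0]$, hence only at the minimal one. So the Poincar\'e map of a small transversal at $q$ is the identity near $q$. Every smooth function on the transversal that is supported near $q$ therefore extends to a smooth $u$ on $M$ with $\dot u=0$ and the same supremum norm. Bump functions with shrinking supports contradict \eqref{apriori}.

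Letting $T\to\infty$ in \eqref{growth}, we see that neutral polynomials can occur only at equilibria.

\step{3$^{rd}$ step} Suppose that there is a neutral polynomial of degree $k$ at an equilibrium $p$. Work in a chart centred at $p$, and put $A:=DX(p)$. The linear flow $P\mapsto P\circ e^{-tA}$ has a nonzero bounded orbit, so its generator has an eigenvalue on the imaginary axis. This means that $A$ has eigenvalues $\lambda_1,\dots,\lambda_k$, repetitions allowed, with $\sum_j\operatorname{Re}\lambda_j=0$.

We may assume $\operatorname{Im}\lambda_j\ge0$, and if $A$ is singular we take all $\lambda_j=0$. Choose complex linear forms $\zeta_j\ne0$ with $\zeta_j\circ A=\lambda_j\zeta_j$, real for real $\lambda_j$ and equal for equal eigenvalues. Then $P:=\prod_j\operatorname{Re}\zeta_j$ is neutral.

Suppose first that some $\lambda_j$ is not real. Then $A$ is invertible. Since $\bar\lambda_j$ is not in our list, $P$ has at most $n-1$ distinct factors, and so $\partial_vP=0$ for some $v\ne0$. By the inverse function theorem there are points $p_\varepsilon\to p$ with $X(p_\varepsilon)=\varepsilon v$. By the second step, \eqref{growth} holds for $P$ at $p_\varepsilon$, and hence at $p$. For large $T$ this contradicts neutrality.

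Suppose now that all $\lambda_j$ are real. Then $P\circ e^{tA}=P$, so $Av\cdot\nabla W_P=0$. For $W\in C_c^\infty(\R^n)$ put $u_h(y):=h^rW(y/h)$. The nonzero profiles of $(\dot u_h)$ are translates of $Av\cdot\nabla W$. Thus \eqref{apriori} and \eqref{profile} give $[W]_r\le C[Av\cdot\nabla W]_r$. For $W=\chi_RW_P$ and large $R$ this contradicts \eqref{cut}.
\end{proof}

\section{Proof of Theorems \ref{T3} and \ref{T4}}\label{ex}

In both theorems Lemma \ref{L2} produces a continuous solution, and Theorem \ref{T1} gives its regularity.

\begin{proof}[Proof of Theorem \ref{T3}]
The conditions are necessary, with $c_i=\tau(p_i)$.

Conversely, put $\Gamma:=\gamma_1\cup\dots\cup\gamma_m$. By (S3), applied to $X$ and $-X$, the stable set and the unstable set of $\Gamma$ are dense. Apply Proposition \ref{P1}(b) to nearby points $p$ in the unstable set and $q$ in the stable set. This shows that the union $H$ of the orbits running from $\Gamma$ to $\Gamma$ is dense.

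Let $g$ have mean value zero on every $\gamma_i$, and let $c_1,\dots,c_m$ be any numbers. There is a continuous function $\sigma$ on $M$ with
\[
\sigma(\Phi_t(p_i))=c_i+\int_0^tg(\Phi_s(p_i))\,ds .
\]
Let the orbit of $p$ run from $\gamma_i$ to $\gamma_j$. These closed orbits are hyperbolic, so in each time direction the trajectory of $p$ is exponentially asymptotic to a trajectory in $\Gamma$. Since $g$ is H\"older continuous, the limits $\tau_\pm(p)$ of Lemma \ref{L2} exist. From their definition, $I_g(p)$ exists and
\[
I_g(p)=c_j-c_i-\tau_+(p)+\tau_-(p).
\]
The hypothesis therefore says that $\tau_+=\tau_-$ on $H$. Lemma \ref{L2} gives a continuous solution, which is $C^r$ by Theorem \ref{T1}.

Uniqueness follows from \eqref{holder} with $g=0$. We saw in the proof of Theorem \ref{T1} that \eqref{apriori} holds for all continuous $\tau$ with $\dot\tau\in C^r$. Together with \eqref{holder} this gives the estimate.
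\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(a) If $g=\dot\tau$ for a complete Lyapunov function $\tau$, then $g$ is balanced with $c_i=\tau(\Lambda_i)$.

Conversely, let $g$ be balanced. Apply Lemma \ref{L2} with $\Gamma=\mR_X$ and a continuous $\sigma$ equal to $c_i$ on $\Lambda_i$. Here $H=M$, and the balance condition says that $\tau_+=\tau_-$. We obtain a solution $\tau$ with $\tau=c_i$ on $\Lambda_i$. It is a complete Lyapunov function, and it is $C^r$ by Theorem \ref{T1}.

If $g\in C^1$, then $\tau\in C^1$ by the same theorem. Outside $\mR_X$ we have $d\tau(X)<0$. On $\mR_X$ the function $g$ attains its maximum, so $dg=0$ there. Differentiating $\tau\circ\Phi_t-\tau=\int_0^tg\circ\Phi_s\,ds$ at $p\in\mR_X$ gives $d\tau(p)\circ D\Phi_t(p)^{-1}=d\tau(\Phi_t(p))$, which is bounded in $t$. Also $d\tau(p)X(p)=0$. As there is no neutral covector, $d\tau(p)=0$.

(b) By Theorem \ref{T1} there is a neutral covector $\xi$ at some point $p$. Hyperbolicity and Remark \ref{R1} show that $p\notin\mR_X$. Let $\tau_0$ be a $C^\infty$ complete Lyapunov function with $\dot\tau_0<0$ outside $\mR_X$, see \cite{BS,FP}. Let $\mathcal B$ be the Banach space of continuous functions $u$ that vanish on $\mR_X$, have $\dot u\in C^r$, and satisfy
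\[
\|u\|_{\mathcal B}:=\|u\|_0+\|\dot u\|_r+\sup_{M\setminus\mR_X}|\dot u/\dot\tau_0|<\infty .
\]

Suppose that $\mathcal B\subset C^r$. By the closed graph theorem, $\|u\|_r\le C\|u\|_{\mathcal B}$. Consider the functions $u_h$ from the first step of the proof of Proposition \ref{P3}, built at $p$. For fixed $T$ and $W$ and small $h$ they are supported in a fixed compact subset of $M\setminus\mR_X$. Hence $\|u_h\|_{\mathcal B}=\|\dot u_h\|_r+O(h^r)$. That step therefore applies unchanged and gives \eqref{growth} for $P=\xi^k$ and all $T$. This is impossible, since $\xi$ is neutral.

So there is $u\in\mathcal B\setminus C^r$ with $\|u\|_{\mathcal B}<1$. The function $g:=\dot\tau_0+\dot u$ is $C^r$ and balanced, with $c_i=\tau_0(\Lambda_i)$. If $\dot\tau=g$, then $\tau-\tau_0-u$ is continuous and constant along orbits. By (S3) it takes only finitely many values, so it is constant. Hence $\tau\notin C^r$.
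\end{proof}

\section{Conclusions}\label{concl}

On compact sets away from the chain recurrent set, the orbital derivative can be prescribed without loss of smoothness for every flow \cite{GHS}. We have shown that, for smooth flows on closed connected manifolds, the global equation loses no smoothness in $C^1$, or in any one non-integer H\"older class, exactly when the flow is structurally stable. For these flows, integrals over closed and connecting orbits are the only obstructions to solvability in those classes, in $C^\infty$ and in $C^\omega$. In $C^k$ with $k\ge2$, regularity requires in addition that no neutral polynomial of degree $k$ exists. The resulting estimates bound the error of a computed complete Lyapunov function, modulo constants, by its residual, on the chain recurrent set as well as away from it. Noncompact phase spaces and vector fields of finite smoothness are not treated here.

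\end{document}
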